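\documentclass[10pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The sharp logarithmic factor for the smallest singular value\\
of random matrices with normalized isotropic columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Let $A$ be an $N\times n$ random matrix, $N\ge n\ge2$, whose columns are independent isotropic vectors of length $\sqrt N$, with no further moment assumptions. Vershynin showed that the singular values of $A$ deviate from $\sqrt N$ by $O(\sqrt{m\log n})$ in expectation, where $m$ is an incoherence parameter, and he asked whether the logarithm is needed. We answer this question for the smallest singular value. Its expected distance from $\sqrt N$ is at most $C\sqrt m\,\log^{1/4}n$. For every fixed $\varepsilon>0$, an explicit example with i.i.d.\ columns and $N\le n^{1+\varepsilon}$ attains this order. Thus the logarithm cannot be removed, and its correct exponent is $1/4$.

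\section{Introduction}\label{s: introduction}

\paragraph{Heavy-tailed columns}
A random vector $X$ in $\R^N$ is {\em isotropic} if $\E X\otimes X=I$. We consider $N\times n$ matrices $A$ whose columns $A_j$ are independent, isotropic, and satisfy $\|A_j\|_2=\sqrt N$ almost surely. These assumptions allow two columns to coincide with high probability. To measure the interaction of the columns, Vershynin \cite{V} introduced the {\em incoherence parameter}
\begin{equation}\label{incoherence}
m:=\frac1N\,\E\max_{i\le n}\sum_{j\ne i}\ip{A_i}{A_j}^2 .
\end{equation}
Isotropy gives $m\ge n-1$. He proved \cite[Theorem 5.62]{V} that
\begin{equation}\label{old bound}
\E\max_{j\le n}|s_j(A)-\sqrt N|\le C\sqrt{m\log n},
\end{equation}
and asked \cite[Section 5.7]{V} whether $m$ alone controls the left hand side.

\paragraph{The fourth root of the logarithm}
Our first result shows that $m$ alone does not control even the smallest singular value.

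\begin{theorem}[A logarithm is necessary]\label{lower}
For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. For every sufficiently large $n$ there exist $N\in[n,n^{1+\varepsilon}]$ and an $N\times n$ matrix $A$, whose columns are i.i.d.\ isotropic random vectors of length $\sqrt N$, such that
$$
\smin(A)\le\sqrt N-c_\varepsilon\sqrt m\,\log^{1/4}n
$$
with probability tending to $1$ as $n\to\infty$. Here $m$ is given by \eqref{incoherence}.
\end{theorem}

The second result shows that no example is worse. It does not require the columns to be identically distributed.

\begin{theorem}[The fourth root is sufficient]\label{upper}
Let $A$ be an $N\times n$ matrix, $N\ge n\ge2$, whose columns are independent isotropic random vectors with $\|A_j\|_2=\sqrt N$ almost surely. Let $m$ be given by \eqref{incoherence}. Then
$$
\E\,|\smin(A)-\sqrt N|\le C\sqrt m\,\log^{1/4}n,
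$$
where $C$ is an absolute constant.
\end{theorem}

The same bound is false for $\smax(A)$, see Remark~\ref{r: largest}. So Theorem~\ref{upper} cannot be proved by estimating $\|\frac1NA^*A-I\|$, which is how \eqref{old bound} is obtained.

\paragraph{Heuristics and methods}
Suppose that $k$ unit vectors have inner products $\pm\delta$. The off-diagonal part of their Gram matrix has rows of length about $\delta\sqrt k$. If all signs agree, it has an eigenvalue of size about $\delta k$, which is larger by the factor $\sqrt k$. Positive signs are easy to produce, since the vectors only need to share a direction. Negative signs should have to be arranged pair by pair, at a cost of $e^{-ck^2}$ in probability. Among $n$ columns this allows $k\sim\sqrt{\log n}$, and thus $\sqrt k\sim\log^{1/4}n$.

Section~\ref{s: example} realizes this picture. Section~\ref{s: tails} proves a general form of the cost estimate by an entropy argument. This estimate concerns one fixed test vector, and it is too weak for a union bound over a net of $S^{n-1}$. In Section~\ref{s: localization} we therefore show that a large deviation of $\smin(A)$ is already visible on $O(\log n)$ columns, which lie in one of polynomially many small regions. Section~\ref{s: proof} combines the two parts.

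\paragraph{Related sources}
Bounds without logarithms are known under additional moment assumptions on the columns, see \cite[Theorem 5.58]{V} and \cite{GLPT, PV}. The two-sided estimates for random subdictionaries \cite{Tropp}, and the more recent ones for heavy-tailed Gram matrices \cite{BS} and kernel matrices \cite{KRM}, retain a factor of at least $\sqrt{\log n}$. We know of no published improvement of \eqref{old bound} under its own hypotheses.

For independent rows, it is well understood that $\smin$ needs weaker assumptions than $\smax$ \cite{SV, KM}. Those results use moment or small ball conditions, which are not available here. The closest analogue of our theorems is due to Seginer \cite{Seginer}. He found the sharp factor $\log^{1/4}n$ between the norm and the largest row or column length for a fixed matrix with independent random signs. The sources of the tools we use are given in Section~\ref{s: notes}.

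\section{Preliminaries}\label{s: preliminaries}

We write $L=\log n$. Positive absolute constants are denoted by $C,c$. We assume that $n$ is sufficiently large until the last step of Section~\ref{s: proof}. The notation $o(1)$ refers to $n\to\infty$, uniformly in all parameters except $\varepsilon$.

For $S\subseteq[n]$, let $P_S$ be the coordinate projection and $x_S=P_Sx$. A {\em random subset with density $\rho$} contains each element independently with probability $\rho$. The symbol $\preceq$ denotes the positive-semidefinite order.

\subsection{The Gram matrix and its scale}

Let $u_j=A_j/\sqrt N$, $G=(\ip{u_i}{u_j})_{i,j\le n}$ and $\Delta=1-\lambda_{\min}(G)$. Since $0\le\Delta\le1$, we have
\begin{equation}\label{Delta}
\tfrac12\sqrt N\,\Delta\le\sqrt N-\smin(A)\le\sqrt N\,\Delta.
\end{equation}
Let $\Lambda$ be the sum of the distributions of $u_1,\dots,u_n$. It is a measure of total mass $n$ on the unit sphere. Put $r_0=\sqrt{m/N}$ and define two random scales
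$$
r_1=\max_i\Big(\sum_{j\ne i}\ip{u_i}{u_j}^2\Big)^{1/2},\qquad
r_2=\min\Big\{r\ge0:\ \Lambda\Big\{u:\sum_j\ip{u}{u_j}^2>r^2\Big\}\le1\Big\}.
$$

\begin{lemma}[Scales]\label{scales}
For every $r>0$ one has $\P\{\max(r_1,r_2)>r\}\le11r_0^2/r^2$.
\end{lemma}

\begin{proof}
Since $\E r_1^2=r_0^2$, we have $\P\{r_1>r\}\le r_0^2/r^2$. Let $(u_i')$ be an independent copy of $(u_i)$, and let $a_{ij}=\ip{u_i'}{u_j}^2$. For a random subset $T\subseteq[n]$ with density $1/2$,
$$
\max_i\sum_{j\ne i}a_{ij}\le4\,\E_T\max_{i\in T}\sum_{j\notin T}a_{ij}.
$$
For fixed $T$, the vectors on the right have the joint distribution of the original columns. Hence $\E\max_i\sum_ja_{ij}\le4r_0^2+n/N\le6r_0^2$. If $r_2>r$, then conditionally on $(u_j)$ we have $\max_i\sum_ja_{ij}>r^2$ with probability at least $1-1/e$. Markov's inequality gives $\P\{r_2>r\}\le10r_0^2/r^2$.
\end{proof}

For the proof of Theorem~\ref{upper} we fix a number $r\in[2r_0,1]$, to be varied only at the very end. We set
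$$
K(u,v)=\ip uv/r,\qquad B=(I-G)/r,\qquad \EE=\{r_1\le r,\ r_2\le r\}.
$$
Thus $B$ has zero diagonal and off-diagonal entries $-K(u_i,u_j)$. {\em On $\EE$, all rows and columns of $B$ have length at most $1$.} Let $B_S$ and $G_S$ denote principal sub-matrices, and let $\lambda(S)$ be the largest eigenvalue of $B_S$, with $\lambda(\emptyset)=0$. This function increases with $S$, and $\Delta=r\lambda([n])$.

Since $Nr^2\ge4m\ge n$, isotropy yields for all $z\in\R^N$ and $h>0$ that
\begin{equation}\label{isotropy}
\E K(u_j,z)^2\le\|z\|_2^2/n,\qquad \Lambda\{u:\ K(u,z)^2>\|z\|_2^2/h\}\le h.
\end{equation}
Since $r\le1$, for $\tau>\lambda(S)$ we also have
\begin{equation}\label{G vs B}
G_S=(1-r\tau)I+r(\tau-B_S)\preceq I+(\tau-B_S).
\end{equation}

\subsection{Two deviation inequalities}

\begin{lemma}[Truncated sums]\label{truncated}
Fix $T\subseteq[n]$, $z\in\R^N$ and $a,h>0$. With probability at least $1-e^{-ah}$,
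$$
\sum_{j\in T}\min\big(K(u_j,z)^2,\ \zeta^2/h\big)\le\Big(\frac{2|T|}n+a\Big)\zeta^2
\quad\text{for all }\zeta\ge\|z\|_2.
$$
\end{lemma}

\begin{proof}
We may assume $z\ne0$. The variables $Y_j=\min(hK(u_j,z)^2/\|z\|_2^2,1)$ lie in $[0,1]$ and have means at most $h/n$. So $\E\exp(\sum_{j\in T}Y_j)\le\exp(2h|T|/n)$, and Markov's inequality gives the claim for $\zeta=\|z\|_2$. The left hand side divided by $\zeta^2$ is non-increasing in $\zeta$.
\end{proof}

\begin{lemma}[Columns in a given set]\label{two-sided}
Let $\Omega\subseteq\R^N$ be a fixed Borel set and $V=\{j:u_j\in\Omega\}$. Then
$$
\E\,\one_\EE\exp\big(\|BP_V\|^2/32\big)\le C(1+\Lambda(\Omega)).
$$
\end{lemma}

\begin{proof}
Let $\beta=\|BP_V\|$. Fix $T\subseteq[n]$ and condition on $(u_j)_{j\in T}$. The matrix $\Gamma_T=P_{T^c}BP_{T\cap V}$ then has independent rows $\gamma_j\in\R^{T\cap V}$, $j\notin T$. The matrices $X_j=\one_{\{\|\gamma_j\|_2\le1\}}\gamma_j\otimes\gamma_j$ satisfy $e^{X_j}\preceq I+2X_j$, and $\E X_j\preceq G_{T\cap V}/n$ by \eqref{isotropy}. Repeated use of the Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$ gives
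$$
\E\tr\exp\Big(\sum_jX_j\Big)\le|T\cap V|\prod_j\|\E e^{X_j}\|\le|T\cap V|\exp(2\|G_{T\cap V}\|).
$$
On $\EE$ we have $\|\sum_jX_j\|=\|\Gamma_T\|^2$. Also $\|G_{T\cap V}\|\le1+\beta$ and $\E|V|=\Lambda(\Omega)$. Removing the conditioning, we obtain
$$
\E\,\one_\EE\exp(\|\Gamma_T\|^2-2-2\beta)\le1+\Lambda(\Omega).
$$
For a random $T$ with density $1/2$ we have $BP_V=4\E_T\Gamma_T$. By Jensen's inequality we may thus replace $\|\Gamma_T\|^2$ by $\beta^2/16$. Finally, $\beta^2/16-2-2\beta\ge\beta^2/32-34$.
\end{proof}

Let $\EE_1=\EE\cap\{\|B\|\le8\sqrt L\}$. The case $\Omega=\R^N$ of Lemma~\ref{two-sided} shows that
\begin{equation}\label{a priori}
\P(\EE\setminus\EE_1)\le C/n,\qquad \E\,\one_\EE\|B\|^4\le CL^2.
\end{equation}

\subsection{Random subsets of highly connected graphs}

A graph is {\em $\kappa$-connected} if it has more than $\kappa$ vertices and stays connected whenever fewer than $\kappa$ vertices are deleted. The following is a weak form of \cite[Theorem 1.5]{CGK}. We include its proof to have an explicit probability bound.

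\begin{lemma}[Sampling vertices]\label{sampling}
In a $\kappa$-connected graph with at most $2^d$ vertices, a random set of vertices with density $\rho$ is non-empty and induces a connected subgraph with probability at least $1-(d+1)2^d\exp(-\kappa\rho^2/(d+1)^2)$.
\end{lemma}

\begin{proof}
Represent the set as a union of $d+1$ independent random sets with density $q\ge\rho/(d+1)$, and add them one at a time. Except with probability $2^de^{-q\kappa}$, every vertex has a neighbor in the first set.

Suppose this holds, the current union $T$ is disconnected, and $H$ is one of its components. By Menger's theorem there are $\kappa$ paths from $H$ to $T\setminus H$ with disjoint non-empty interiors outside $T$. On each path take the last interior vertex adjacent to $H$. Either this vertex or the next interior one is adjacent to $T\setminus H$. This gives $\kappa$ disjoint sets of at most two vertices, each of which joins $H$ to another component. The next round contains one of them except with probability $e^{-q^2\kappa}$. New vertices create no new components. So each round at least halves the number of components, except with probability $2^de^{-q^2\kappa}$.
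\end{proof}

\section{An example with independent identically distributed columns}\label{s: example}

We use Weil's bound \cite{Weil}: if $p$ is prime and $f$ is a polynomial over $\mathbb F_p$ with $1\le\deg f<p$, then $|\sum_{a\in\mathbb F_p}e^{2\pi if(a)/p}|\le(\deg f-1)\sqrt p$.

\begin{proof}[Proof of Theorem~\ref{lower}]
Fix an integer $s\ge2$ with $1/(s-1)<\varepsilon$. Choose a prime $p$ between $n^{1/(s-1)}$ and $2n^{1/(s-1)}$. Let $k=\lfloor\frac12\sqrt{\log_2p}\rfloor$, so that $2^{k^2}\le p^{1/4}$.

{\bf Step 1: An incoherent frame.}
Let $f$ be a uniformly random polynomial of degree at most $s$ over $\mathbb F_p$, and consider the unit vector
$$
v_f=p^{-1/2}\big(e^{2\pi if(a)/p}\big)_{a\in\mathbb F_p}\in\mathbb C^p=\R^{2p}.
$$
We use the real inner product. The values of $f$ are uniform and pairwise independent, so $\E v_f\otimes v_f=I/(2p)$. Say that $f$ and $g$ {\em collide} if $f-g$ is constant. For independent $f,g$ this has probability $p^{-s}$. Define $W(f,g)=0$ if $f,g$ collide, and $W(f,g)=\frac{\sqrt p}s\ip{v_f}{v_g}$ otherwise. By Weil's bound $|W|\le1$. Moreover,
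$$
\E W(f,g)^2\ge\frac p{s^2}\Big(\frac1{2p}-p^{-s}\Big)\ge\frac1{3s^2}.
$$
For any function with $|\varphi|\le1$ we have $\|\E\varphi(f)v_f\|_2\le(2p)^{-1/2}$. Hence
\begin{equation}\label{quasirandom}
|\E\,\varphi(f)\psi(g)W(f,g)|\le\frac{\sqrt p}s\Big(\frac1{2p}+p^{-s}\Big)\le p^{-1/2}
\quad\text{if }|\varphi|,|\psi|\le1.
\end{equation}

{\bf Step 2: Negatively correlated clusters.}
Take independent $f_1,\dots,f_k$. Let $W_{ij}=W(f_i,f_j)$, and let $\overline W$ be the average of $W_{ij}$ over $i<j$. Consider the Riesz product
$$
\Pi=\prod_{i<j}(1-W_{ij}),\qquad 0\le\Pi\le2^{\binom k2}\le p^{1/8}.
$$
Expand $\Pi$ and $W_{12}\Pi$ into at most $p^{1/8}$ monomials each. If a monomial contains some $W_{ij}$ to the first power, we condition on all polynomials other than $f_i,f_j$ and apply \eqref{quasirandom}. This covers every monomial except $1$ in $\Pi$ and $-W_{12}^2$ in $W_{12}\Pi$. By symmetry,
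$$
\E\Pi\le1+p^{-3/8},\qquad \E(-\overline W\Pi)\ge\frac1{3s^2}-p^{-3/8}.
$$
For $\gamma=1/(8s^2)$ it follows that $\gamma\le\E[(-\overline W-\gamma)\Pi]\le p^{1/8}\,\P\{\overline W<-\gamma\}$.

Call $(f_1,\dots,f_k)$ a {\em cluster} if $\overline W<-\gamma$ and there are no collisions. This has probability at least $\gamma p^{-1/8}-k^2p^{-s}\ge p^{-1/4}$. Every cluster satisfies
\begin{equation}\label{cluster}
\frac1k\Big\|\sum_{i=1}^kv_{f_i}\Big\|_2^2=1+(k-1)\frac s{\sqrt p}\overline W\le1-\frac{k-1}{8s\sqrt p}.
\end{equation}

{\bf Step 3: Many sparsely occupied blocks.}
Let $M=2^kn$ and $N=2pM$. Then $n\le N\le n^{1+\varepsilon}$ for large $n$. Split $\R^N$ into $M$ orthogonal blocks $\R^{2p}$. To generate a column, choose a block uniformly and place an independent copy of $\sqrt Nv_f$ in it. The columns are i.i.d., isotropic, and of length $\sqrt N$.

Let $Y$ count the blocks that receive exactly $k$ columns, these columns forming a cluster. Put $q=\binom nkM^{-k}\ge(k2^k)^{-k}\ge p^{-1/2}$. Since $n/M\to0$, a given block receives exactly $k$ columns with probability $(1-o(1))q$. Two given blocks both do so with probability at most $q^2$. Therefore
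$$
\E Y\ge np^{-3/4}\to\infty,\qquad \E Y^2\le\E Y+(1+o(1))(\E Y)^2 .
$$
So $Y>0$ with probability $1-o(1)$. In that case $\Delta\ge(k-1)/(8s\sqrt p)$ by \eqref{cluster}.

{\bf Step 4: The incoherence parameter.}
Let $X$ be the largest number of columns in a block. For integers $a\ge0$ we have $\P\{X\ge a+1\}\le M(n/M)^{a+1}=n2^{-ka}$. Thus $\E X\le3+k^{-1}\log_2n\le Csk$. Treating colliding pairs separately, we get
$$
\frac mN\le\frac{s^2}p\,\E X+\frac{n^2}M\,p^{-s}\le\frac{Cs^3k}p,
$$
where we used $p^{s-1}\ge n$. By \eqref{Delta} and Step 3, with probability $1-o(1)$ we have $\sqrt N-\smin(A)\ge cs^{-5/2}\sqrt{mk}$. Since $k\ge c\sqrt{L/s}$, the proof is complete.
\end{proof}

\begin{remark}[The range of the example]
In this example $m/N$ is polynomially small in $n$. It determines the worst ratio of $\E|\smin(A)-\sqrt N|$ to $\sqrt m$ as a function of $n$. It does not determine how small $m/N$ must be to ensure $\smin(A)\ge\frac12\sqrt N$, and we make no claim of optimality for that question.
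\end{remark}

\begin{remark}[The largest singular value]\label{r: largest}
An elementary example shows that Theorem~\ref{upper} is one-sided. Let $N=\lceil nL/\log L\rceil$ and $\eta=n/N$. Take i.i.d.\ columns $\sqrt N(\sqrt\eta\,e_b,\sqrt{1-\eta}\,w)$, where $b\in[n]$ and $w\in S^{N-n-1}$ are independent and uniform. They are isotropic. The most frequent value of $b$ occurs $(1+o(1))/\eta$ times with high probability, and $O(1/\eta)$ times on average. Together with Bernstein's inequality for the spherical parts, this gives $m=O(n)$. The columns sharing this value have inner products $(1+o(1))\eta N$. So with high probability $\smax(A)-\sqrt N\ge c\sqrt N\ge c'\sqrt{mL/\log L}$.
\end{remark}

\section{Lower tails of quadratic forms}\label{s: tails}

The next result is the source of the exponent $1/4$. It uses that $K$ is positive-semidefinite. Hypothesis (a) bounds the rows of a Gram matrix. Hypothesis (b) says that the row of one more independent vector would almost always be bounded too.

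\begin{proposition}[Lower tail]\label{lower tail}
Let $v_1,\dots,v_k$ be independent with a common distribution $\nu$ on the unit ball of $\R^N$, and let $D\ge4$. Let $\mathcal A$ be an event determined by these vectors, with $\P(\mathcal A)\ge e^{-D}$, on which
$$
\text{\rm(a)}\ \ \max_i\sum_{j\ne i}K(v_i,v_j)^2\le1,\qquad
\text{\rm(b)}\ \ \int\Big(\sum_jK(u,v_j)^2-3\Big)_+d\nu(u)\le e^{-\sqrt D}.
$$
Then every fixed $x\in\R^k$ with $\|x\|_2\le1$ satisfies
$$
Q:=\E\Big[\sum_{i\ne j}x_ix_jK(v_i,v_j)\ \Big|\ \mathcal A\Big]\ge-52D^{1/4}.
$$
\end{proposition}

\begin{proof}
We work conditionally on $\mathcal A$ throughout. Revealing some of the vectors will make the others nearly pairwise independent. For independent vectors, the mean of the quadratic form is a squared norm, up to diagonal terms.

{\bf Step 1: Pinning.}
Let $H(\cdot|\cdot)$ denote relative entropy. For $U\subseteq[k]$, let $d(U)$ be the relative entropy of the distribution of $v_U=(v_i)_{i\in U}$ with respect to $\nu^U$. Its density is at most $e^D$, so $0\le d(U)\le D$. For distinct $i,j\notin U$, let $\mu_i$ and $\mu_{ij}$ be the conditional distributions of $v_i$ and $(v_i,v_j)$ given $v_U$. By the chain rule,
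\begin{align*}
d(U\cup\{i\})-d(U)&=\E H(\mu_i|\nu),\\
d(U\cup\{i,j\})-d(U\cup\{i\})-d(U\cup\{j\})+d(U)&=\E H(\mu_{ij}|\mu_i\otimes\mu_j).
\end{align*}
Now let $U$ be an independent random subset with density $s$, and let $\phi(s)=\E d(U)$. From here on all indices range over $[k]\setminus U$. Differentiating the polynomial $\phi$ gives
$$
(1-s)\phi'(s)=\E\sum_iH(\mu_i|\nu),\qquad
(1-s)^2\phi''(s)=\E\sum_{i\ne j}H(\mu_{ij}|\mu_i\otimes\mu_j).
$$
So $\phi$ is non-decreasing and convex, with values in $[0,D]$. Hence $\phi'\le2D$ on $[0,1/2]$, and $\phi''(s)\le4D$ for some $s\in[0,1/2]$. We fix this $s$. Then
\begin{equation}\label{entropy}
\E\sum_iH(\mu_i|\nu)\le2D,\qquad \E\sum_{i\ne j}H(\mu_{ij}|\mu_i\otimes\mu_j)\le4D.
\end{equation}

{\bf Step 2: Discarding predictable vectors.}
Let $f_i=d\mu_i/d\nu$, and let $\chi_i$ be the indicator of $\{f_i\le e^{\sqrt D}\}$. The function $f\log f-f+1$ is non-negative, and it is at least $f\sqrt D/2$ when $f>e^{\sqrt D}$. Therefore $\mu_i\{\chi_i=0\}\le2H(\mu_i|\nu)/\sqrt D$. By \eqref{entropy}, the set $J=\{i:\chi_i(v_i)=0\}$ satisfies $\E|J|\le4\sqrt D$.

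For a bounded kernel $F$ put
$$
\Sigma(F)=\E\sum_{i\ne j}x_ix_j\int\chi_i(u)\chi_j(v)F(u,v)\,d\mu_{ij}(u,v).
$$
Define $\Sigma'(F)$ in the same way, with $\mu_i\otimes\mu_j$ in place of $\mu_{ij}$. By (a), the off-diagonal entries $K(v_i,v_j)$ with $i\in J$ or $j\in J$ form a matrix of Hilbert--Schmidt norm at most $\sqrt{2|J|}$. Consequently
\begin{equation}\label{discard}
(1-s)^2Q\ge\Sigma(K)-\sqrt8\,D^{1/4}.
\end{equation}

{\bf Step 3: Positivity.}
Consider the symmetric array $a_{ij}=\iint\chi_i(u)\chi_j(v)K(u,v)^2\,d\mu_i(u)\,d\mu_j(v)$, including its diagonal. The measure $\chi_i\mu_i$ has mass at most $1$ and is dominated by $e^{\sqrt D}\nu$. So (b) yields
\begin{equation}\label{product rows}
\sum_ja_{ij}\le\E\Big[\int\sum_jK(u,v_j)^2\chi_i(u)\,d\mu_i(u)\ \Big|\ U,v_U\Big]\le3+1=4.
\end{equation}
If we add the terms $i=j$ to $\Sigma'(K)$, we obtain
$$
\frac1r\,\E\Big\|\sum_ix_i\int\chi_i(u)\,u\,d\mu_i(u)\Big\|_2^2\ge0.
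$$
The added terms are at most $\E\sum_ix_i^2\sqrt{a_{ii}}\le2$. Thus $\Sigma'(K)\ge-2$.

{\bf Step 4: Comparison.}
Split $K=K_1+K_2$, where $K_1=K\one_{\{|K|\le D^{-1/4}\}}$. Pinsker's inequality, the Cauchy--Schwarz inequality and \eqref{entropy} give
$$
|\Sigma(K_1)-\Sigma'(K_1)|\le D^{-1/4}\,\E\sum_{i\ne j}|x_ix_j|\sqrt{2H(\mu_{ij}|\mu_i\otimes\mu_j)}\le\sqrt8\,D^{1/4}.
$$
Next, $|K_2|\le D^{1/4}K^2$ and $|x_ix_j|\le(x_i^2+x_j^2)/2$. So (a) implies $|\Sigma(K_2)|\le D^{1/4}$, and \eqref{product rows} implies $|\Sigma'(K_2)|\le4D^{1/4}$. Combining these bounds with \eqref{discard} and Step 3, we get $(1-s)^2Q\ge-13D^{1/4}$. Since $s\le1/2$, the result follows.
\end{proof}

\section{Localization}\label{s: localization}

For the rest of the paper we put
$$
t=2100\,L^{1/4},\qquad k_0=L^{11}.
$$
We will show that an eigenvalue of $B$ above $t+1$ can be traced to a small region of the sphere. The region is described by a few columns, as follows.

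Let $\mathcal G$ be the graph on $[n]$ in which $i,j$ are adjacent if $|B_{ij}|>1/k_0$. A {\em pattern} is a pair $(T,\alpha)$, where $T\subseteq[n]$ is non-empty and $\alpha\in(k_0^{-1}\mathbb Z)^T$ satisfies $\|\alpha\|_\infty\le L$. With a pattern we associate
\begin{gather*}
h=2L+36|T|\log L,\qquad z=\sum_{j\in T}\alpha_ju_j,\\
\Omega(T,\alpha)=\{u:\ K(u,z)^2>\|z\|_2^2/h\},\qquad
S(T,\alpha)=\{j\notin T:\ u_j\in\Omega(T,\alpha)\}.
\end{gather*}
By \eqref{isotropy}, $\Lambda(\Omega(T,\alpha))\le h$. The pattern is {\em small} if $h\le3L$, and it is {\em connected} if $T$ induces a connected subgraph of $\mathcal G$. Both connectedness and the region $\Omega(T,\alpha)$ depend only on $(u_j)_{j\in T}$.

\begin{proposition}[Localization]\label{localization}
The expected number of small connected patterns is at most $n^2$. Outside an event of probability $C/n$, if $\EE$ holds and $\lambda([n])\ge t+1$, then some small connected pattern satisfies
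$$
|S(T,\alpha)|\le9L,\qquad \lambda(S(T,\alpha))\ge t/2.
$$
\end{proposition}

The proof has three stages. We first find an approximate eigenvector that is stable under the removal of a few columns. Stability forces it to concentrate on $k_0$ coordinates. Repeated sampling then reduces $k_0$ to $9L$.

\subsection{A stable approximate eigenvector}

For $\tau>\lambda(J)$, let $R_J(\tau)=(\tau-B_J)^{-1}$, extended by zeros when we regard it as an $n\times n$ matrix. Let $i\notin J$, $b=P_JBe_i$ and $y=R_J(\tau)b$. By the Schur complement formula, $\tau>\lambda(J\cup\{i\})$ if and only if $\tau>\ip by$, and then
\begin{equation}\label{Schur}
R_{J\cup\{i\}}(\tau)=R_J(\tau)+\frac{(e_i+y)\otimes(e_i+y)}{\tau-\ip by}.
\end{equation}
Put $t_l=t+l/n$. For $1\le i\le l\le n$ and $J=[l]\setminus\{i\}$, we call the pair $(i,l)$ {\em resonant} if $t_l>\lambda(J)$ and the matrix $R=R_J(t_l)$ satisfies
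\begin{equation}\label{resonant}
\|R\|\le L,\qquad \max_jR_{jj}\le4/t,\qquad \|RBe_i\|_2\ge1.
\end{equation}

\begin{lemma}[Moving barrier]\label{barrier}
Outside an event of probability $C/n$, if $\EE$ holds and $\lambda([n])\ge t+1$, then there is a resonant pair.
\end{lemma}

\begin{proof}
{\bf Step 1: The process.}
We add the columns one at a time. The process is {\em alive} at time $0$. If it is alive at time $l-1$, define
$$
R_l'=R_{[l-1]}(t_l),\qquad b_l=P_{[l-1]}Be_l,\qquad y_l=R_l'b_l.
$$
It stays alive at time $l$ if $\|b_l\|_2\le1$ and $\|y_l\|_2\le1$. In that case $t_l-\ip{b_l}{y_l}\ge t/2$. By induction and \eqref{Schur}, we then have $t_l>\lambda([l])$ and
\begin{equation}\label{increment}
R_l:=R_{[l]}(t_l)\preceq R_l'+\frac2t(e_l+y_l)\otimes(e_l+y_l)
\preceq R_l'+\frac4t(e_l\otimes e_l+y_l\otimes y_l).
\end{equation}

{\bf Step 2: The potential.}
Let $\Phi_l=\tr\exp(tR_l/4)$, computed on $\R^l$, if the process is alive at time $l$. Otherwise let $\Phi_l=0$, and put $\Phi_0=0$. Condition on $u_1,\dots,u_{l-1}$ for which the process is alive, and let $Z=\exp(tR_l'/4)$ on $\R^{l-1}$. By \eqref{increment} and the Golden--Thompson inequality,
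$$
\Phi_l\le\tr Z+2\ip{Zy_l}{y_l}+e.
$$
By \eqref{isotropy} and \eqref{G vs B}, the conditional mean of $y_l\otimes y_l$ is dominated by
$$
\frac1nR_l'G_{[l-1]}R_l'\preceq\frac1n\big((R_l')^2+R_l'\big)\preceq\frac1{2n}\big(3(R_l')^2+I\big).
$$
So the conditional mean of $\Phi_l$ is at most $(1+\frac1n)\tr Z+\frac3n\tr((R_l')^2Z)+e$.

For each eigenvalue $\beta$ of $B_{[l-1]}$, the function $\tau\mapsto\exp\big(\frac t{4(\tau-\beta)}\big)$ is convex for $\tau>\beta$. Comparing it with its tangent at $t_l$, we get
$$
\Phi_{l-1}\ge\tr Z+\frac t{4n}\tr((R_l')^2Z).
$$
Since $t\ge12$, it follows that $\E\Phi_l\le(1+\frac1n)\E\Phi_{l-1}+e$, and thus $\E\Phi_l\le e^2n$. Outside an event of probability $e^2/n$ we have $\Phi_l\le n^3$ for all $l$. Then $\|R_l\|\le12L/t\le L$ whenever the process is alive.

{\bf Step 3: Stopping.}
If $\lambda([n])\ge t+1=t_n$, the process is not alive at time $n$. Let $l$ be the first time at which either it is not alive or $R_l$ has a diagonal entry greater than $2/t$. Then $R_l'\preceq R_{l-1}$ has norm at most $L$ and diagonal entries at most $2/t$.

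If the process is not alive at time $l$, then on $\EE$ we must have $\|y_l\|_2>1$. So $(l,l)$ is resonant.

Otherwise $(R_l)_{ii}>2/t$ for some $i$, while all diagonal entries of $R_l$ are at most $4/t$ by \eqref{increment}. Apply \eqref{Schur} with $J=[l]\setminus\{i\}$. It gives $R_J(t_l)\preceq R_l$ and $t_l-\ip by<t/2$. Hence $\|y\|_2\ge\ip by>t/2$, and $(i,l)$ is resonant.
\end{proof}

\subsection{Concentration on few coordinates}

\begin{lemma}[A witness of polylogarithmic size]\label{witness}
Outside an event of probability $C/n$, if $\EE_1$ holds and there is a resonant pair, then there is $S\subseteq[n]$ with $|S|\le k_0$ and $\lambda(S)\ge t-C$.
\end{lemma}

\begin{proof}
{\bf Step 1: Leaving out a random set.}
Fix $(i,l)$, and let $J=[l]\setminus\{i\}$, $\tau=t_l$ and $b=P_JBe_i$. Let $T\subseteq J$ be an independent random subset with density $\rho=L^{-8}$, and let $h=L^{10}$. If $\tau>\lambda(J\setminus T)$, define
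$$
y'=R_{J\setminus T}(\tau)b,\qquad z=u_i+\sum_jy'_ju_j.
$$
Otherwise put $z=0$. The vector $z$ does not depend on $(u_j)_{j\in T}$. So the conclusion of Lemma~\ref{truncated} for $T$, $z$, $h$ and $a=\rho$ fails with probability at most $e^{-L^2}$.

By Markov's inequality, outside a set of matrices $A$ of probability $2n^2e^{-L^2}$, for every $(i,l)$ this conclusion holds with probability at least $1/2$ over $T$. Fix such a matrix in $\EE_1$ and a resonant pair. From now on only $T$ is random.

{\bf Step 2: Stability.}
Let $R=R_J(\tau)$ and $y=Rb$. Since $\tau+\|B\|\le9\sqrt L$, we have $L^{-1}I\preceq R\preceq LI$ on $\R^J$. Let $O$ be the off-diagonal part of $R$, so that $\|O\|\le L$. Define $w_j=y_j/R_{jj}$ for $j\in J$. Then
\begin{equation}\label{w and y}
\tfrac t4|y_j|\le|w_j|\le L|y_j|.
\end{equation}
The vector $\xi=(\tau-B_J)(y-y')$ vanishes on $J\setminus T$, and for $j\in T$ we have
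$$
\xi_j=b_j+(By')_j=-K(u_j,z).
$$
From $y-y'=R\xi$ we obtain $P_TR\xi=y_T$, and hence $P_TR(\xi-w_T)=-P_TOw_T$. The spectral bounds on $R$ now give
$$
\|y-y'\|_2\le L^2\|y_T\|_2,\qquad \|\xi-w_T\|_2\le L\|P_TOw_T\|_2.
$$
We have $\E\|y_T\|_2^2=\rho\|y\|_2^2$. Since $O$ has zero diagonal, we also have
$$
\E\|P_TOw_T\|_2^2\le\rho^3\|Ow\|_2^2+\rho^2\sum_jw_j^2\|Oe_j\|_2^2\le2\rho^2L^4\|y\|_2^2.
$$
Therefore, with probability $1-o(1)$,
\begin{equation}\label{stable}
\|y'\|_2\le2\|y\|_2,\qquad \|\xi-w_T\|_2^2\le\rho\|y\|_2^2,\qquad |T|\le2\rho n.
\end{equation}
By \eqref{G vs B}, $\|\sum_jy_j'u_j\|_2^2\le\|y'\|_2^2+\ip{y'}b$. Since $\|b\|_2\le1\le\|y\|_2$, it follows from \eqref{stable} that $\|z\|_2\le4\|y\|_2$.

{\bf Step 3: The small coordinates.}
Let $\sigma_j=\min(w_j^2/\|y\|_2^2,\,1/h)$ and $\sigma=\sum_{j\in J}\sigma_j$. We use Step 1 with $\zeta=4\|y\|_2$ together with \eqref{stable}. With probability at least $1/2-o(1)$,
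$$
\sum_{j\in T}\sigma_j\le2\sum_{j\in T}\min\big(\xi_j^2/\|y\|_2^2,\,1/h\big)+2\rho\le162\rho.
$$
The left hand side has mean $\rho\sigma$ and variance at most $\rho\sigma/h$. Since $\rho h=L^2$, Chebyshev's inequality forces $\sigma\le400$. So the set $S=\{j\in J:\sigma_j=1/h\}$ has at most $400h\le k_0$ elements, and by \eqref{w and y} we have $\|y_{J\setminus S}\|_2\le80\|y\|_2/t$.

The form $q(x)=\ip{(\tau-B_J)x}x$ is non-negative, and $q(y)=\ip by\le\|y\|_2^2$. Thus
$$
q(y_S)\le2q(y)+18\sqrt L\,\|y_{J\setminus S}\|_2^2\le C\|y_S\|_2^2,
$$
where we used $t^2\ge\sqrt L$. This shows that $\lambda(S)\ge\tau-C$.
\end{proof}

\subsection{Compression by sampling}

\begin{proof}[Proof of Proposition~\ref{localization}]
{\bf Step 1: Counting patterns.}
By \eqref{isotropy}, $\Lambda\{v:|K(u,v)|>1/k_0\}\le k_0^2$ for every unit vector $u$. Integrating out the leaves one at a time, we see that a given tree with $a$ vertices has at most $nk_0^{2(a-1)}$ embeddings in $\mathcal G$ on average. There are at most $4^a$ such trees up to isomorphism, and at most $(3Lk_0)^a$ choices of $\alpha$. So the expected number of connected patterns with $|T|=a$ is at most $nL^{35a}$. Small patterns have $36a\log L\le L$, and summation proves the first claim.

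For each pattern, condition on $(u_j)_{j\in T}$ and apply Lemma~\ref{truncated} to the remaining indices. Outside an event of probability $\sum_{a\ge1}nL^{35a}\cdot n^{-2}L^{-36a}\le1/n$, all connected patterns satisfy $\sum_{j\notin T}\min(K(u_j,z)^2,\|z\|_2^2/h)\le3\|z\|_2^2$. This implies
\begin{equation}\label{pattern bounds}
|S(T,\alpha)|\le3h,\qquad \sum_{j\notin T\cup S(T,\alpha)}K(u_j,z)^2\le3\|z\|_2^2.
\end{equation}
Fix a matrix in $\EE_1$ with this property, and let $\rho=L^{-1/8}$. In Steps 2 and 3 we prove the following.

\smallskip
{\em Claim. If $|S|\le k_0$ and $\lambda(S)\ge t/2$, then there is a connected pattern with $|T|\le10\rho|S|$ and $\lambda(S(T,\alpha))\ge(1-o(1))\lambda(S)$.}
\smallskip

{\bf Step 2: Passing to a highly connected set.}
Let $\kappa=\lceil L^{1/3}\rceil$ and $d=\lceil\log_2k_0\rceil$. We refine the trivial partition of $S$ as follows. If a part can be disconnected in $\mathcal G$ by deleting fewer than $\kappa$ vertices, we split off the smallest resulting component as a new part. We orient all edges from this component to the rest of the old part, which keeps the deleted vertices. Each vertex of the new part gets fewer than $\kappa$ outgoing edges, and the size of its part is at least halved. So when the procedure stops, every vertex has at most $\kappa d$ outgoing edges.

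A matrix with at most $\kappa d$ non-zero entries in each row and with columns of length at most $1$ has norm at most $\sqrt{\kappa d}$, by the Cauchy--Schwarz inequality. The entries of $B_S$ at non-edges have Hilbert--Schmidt norm at most $1$. Hence the entries of $B_S$ between different parts form a matrix of norm at most $2\sqrt{\kappa d}+1=o(t)$. Some part $S'$ therefore has
$$
\lambda:=\lambda(S')\ge(1-o(1))\lambda(S).
$$
Since the rows of $B$ have length at most $1$, we have $|S'|\ge\lambda^2>\kappa$. So $S'$ induces a $\kappa$-connected graph.

{\bf Step 3: Sampling the eigenvector.}
Let $x$ be a unit eigenvector of $B_{S'}$ with eigenvalue $\lambda$. The form $q(v)=\ip{(\lambda-B_{S'})v}v$ is non-negative and vanishes at $x$. Let $T\subseteq S'$ be a random subset with density $\rho$, and let $\hat x=x_T/\rho$. Recall that $B$ has zero diagonal and $\ip{Gx}x\le1$. Direct computation gives
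\begin{gather*}
\E|T|\le\rho|S|,\qquad \E\|x_T\|_2^2=\rho,\qquad \E q(x_T)=(\rho-\rho^2)\lambda\le\rho\lambda,\\
\E\|B(\hat x-x)\|_2^2\le1/\rho,\qquad \E\Big\|\sum_j\hat x_ju_j\Big\|_2^2\le2/\rho.
\end{gather*}
Since $\kappa\rho^2\ge L^{1/12}$ and $d=O(\log L)$, Lemma~\ref{sampling} shows that $T$ is non-empty and connected with probability $1-o(1)$. So we can fix such a $T$ for which each of the five quantities above is at most ten times its stated bound.

Round the coordinates of $\hat x$ on $T$ to multiples of $1/k_0$. This produces a connected pattern $(T,\alpha)$ with $\|\alpha-\hat x\|_1\le1$. Consequently
$$
\|z\|_2\le C\rho^{-1/2},\qquad \|P_{S'}B\alpha-\lambda x\|_2\le C\rho^{-1/2}.
$$
Let $U=S'\setminus(T\cup S(T,\alpha))$. For $j\notin T$ we have $(B\alpha)_j=-K(u_j,z)$. So \eqref{pattern bounds} yields $\lambda\|x_U\|_2\le C\rho^{-1/2}$. Using $\|B\|\le8\sqrt L\le\lambda^2$, we obtain
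$$
q(x_U)\le2\|B\|\,\|x_U\|_2^2\le C/\rho=o(\lambda).
$$
The vector $x'=x-x_T-x_U$ is supported in $S(T,\alpha)$. It satisfies $\|x'\|_2=1-o(1)$ and $q(x')=q(x_T+x_U)=o(\lambda)$. The claim follows.

{\bf Step 4: Iteration.}
Discard also the exceptional events of \eqref{a priori} and of Lemmas~\ref{barrier} and \ref{witness}. If $\EE$ holds and $\lambda([n])\ge t+1$, we then have a set $S$ with $|S|\le L^{11}$ and $\lambda(S)\ge t-C$. By \eqref{pattern bounds}, the claim replaces $S$ by a set of size at most
$$
6L+1080\,L^{-1/8}|S|\log L\le\max(12L,\ L^{-1/9}|S|).
$$
After $90$ applications the size is at most $12L$. One more application gives a connected pattern with $|T|\le120L^{7/8}$. This pattern is small, so $|S(T,\alpha)|\le9L$. Throughout these $91$ steps the eigenvalue stays above $(1-o(1))t\ge t/2$.
\end{proof}

\section{The smallest singular value}\label{s: proof}

It remains to verify hypothesis (b) of Proposition~\ref{lower tail}. The definition of $m$ gives only polynomial tails, while (b) asks for an exponentially small error. We obtain it by removing a set of small $\Lambda$-measure.

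\begin{lemma}[Exceptional set]\label{exceptional}
For every $\theta>0$ there is a non-random set $\Omega_0$ with $\Lambda(\Omega_0)\le4e^{2\theta}$ and the following property. Outside an event of probability $e^{-\theta}$, if $\EE$ holds, then
$$
\int_{\Omega_0^c}\Big(\sum_{j\in S}K(u,u_j)^2-3\Big)_+d\Lambda(u)\le2|S|e^{-\theta}
\quad\text{for all }S\subseteq\{j:u_j\notin\Omega_0\}.
$$
\end{lemma}

\begin{proof}
{\bf Step 1: Single large entries.}
For $a\ge1$ let $Z_a$ be the number of pairs $i<j$ with $B_{ij}^2>a$. By \eqref{isotropy}, $\Lambda\{v:K(u,v)^2>a\}\le1$ for unit vectors $u$. Considering equal, overlapping and disjoint pairs, we get $\E Z_a^2\le3\E Z_a+(\E Z_a)^2$. Hence
$$
\frac{\E Z_a}{\E Z_a+3}\le\P\{Z_a>0\}\le\P\{r_1^2>ar^2\}\le\frac14,
$$
and so $\E Z_a\le4\P\{r_1^2>ar^2\}$. Let $g(v)=\int(K(u,v)^2-1)_+\,d\Lambda(u)$. We expand $\Lambda\otimes\Lambda$ as a sum over pairs of columns. By \eqref{isotropy}, the pairs $i=j$ contribute at most $1$ to $\int g\,d\Lambda$. Therefore
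$$
\int g\,d\Lambda\le1+2\int_1^\infty\E Z_a\,da\le1+8r_0^2/r^2\le3.
$$

{\bf Step 2: Sums of bounded entries.}
For $J\subseteq[n]$ let $X_J(u)=\sum_{j\in J}\min(K(u,u_j)^2,1)$ and $F_J=\{X_J>1\}$. On $\EE$, all these random sets have $\Lambda$-measure at most $1$, because $r_2\le r$.

Let $F^-$ be the union of those sets $F_{[l]}$ that have measure at most $1$. Define $F^+$ in the same way from the sets $F_{[n]\setminus[l]}$. Each family is nested, so $\Lambda(F^\pm)\le1$ always. The functions $\pi^\pm(u)=\P\{u\in F^\pm\}$ thus satisfy $\int\pi^\pm d\Lambda\le1$.

Let $F=\{X_{[n]}>3\}$. Suppose that $\EE$ holds and $u\in F$. Let $l$ be the first index with $X_{[l]}(u)>1$. Then $X_{[l]}(u)\le2$, so the two events
$$
\{u\in F_{[l]}\setminus F_{[l-1]},\ \Lambda(F_{[l]})\le1\}
\quad\text{and}\quad
\{u\in F_{[n]\setminus[l]},\ \Lambda(F_{[n]\setminus[l]})\le1\}
$$
both occur. For fixed $l$ they are independent, and the second has probability at most $\pi^+(u)$. The first events are disjoint for different $l$, and each implies $u\in F^-$. Summing over $l$, we find
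$$
\P(\EE\cap\{u\in F\})\le\pi^-(u)\pi^+(u).
$$

{\bf Step 3: The choice of the set.}
Put $\Omega_0=\{g>e^{-2\theta}\}\cup\{\pi^+>e^{-2\theta}\}$. Then $\Lambda(\Omega_0)\le4e^{2\theta}$ and $\E\,\one_\EE\Lambda(F\setminus\Omega_0)\le e^{-2\theta}$. So outside an event of probability $e^{-\theta}$, we have $\Lambda(F\setminus\Omega_0)\le e^{-\theta}$ on $\EE$. It remains to integrate the pointwise inequality
$$
\Big(\sum_{j\in S}K(u,u_j)^2-3\Big)_+\le|S|\one_F(u)+\sum_{j\in S}\big(K(u,u_j)^2-1\big)_+
$$
over $\Omega_0^c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
In the first three steps we show that
\begin{equation}\label{main probability}
\P\big(\EE\cap\{\lambda([n])\ge t+1\}\big)\le Ce^{-\sqrt L}.
\end{equation}

{\bf Step 1: Reductions.}
Take $\Omega_0$ from Lemma~\ref{exceptional} with $\theta=7\sqrt L$, and let $V=\{j:u_j\in\Omega_0\}$. By Lemma~\ref{two-sided}, outside an event of probability $Ce^{-\sqrt L}$ we have $\|BP_V\|\le22L^{1/4}$ on $\EE$. Deleting $V$ from an index set then decreases $\lambda(\cdot)$ by at most $2\|BP_V\|\le t/4$.

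For a small pattern $(T,\alpha)$ let $\Omega=\Omega(T,\alpha)\setminus\Omega_0$, so that $\Lambda(\Omega)\le3L$. Let $\nu$ be the restriction of $\Lambda/(3L)$ to $\Omega$, completed to a probability measure by an atom at the origin. Put $D=36L$. Let $\mathcal A_k$ be the set of tuples $(v_1,\dots,v_k)\in\Omega^k$ that satisfy (a) and (b) of Proposition~\ref{lower tail}, and for which
\begin{equation}\label{negative form}
\sum_{i\ne j}x_ix_jK(v_i,v_j)\le-t/4
\end{equation}
for some unit vector $x\in\R^k$. The set $\mathcal A_k$ is invariant under permutations and depends only on $\alpha$ and $(u_j)_{j\in T}$.

Call the pattern {\em bad} if, for some $k\le9L$, there are $k$ columns $u_j$ with distinct indices outside $T$ that form a tuple in $\mathcal A_k$. Up to probability $Ce^{-\sqrt L}$, the event in \eqref{main probability} implies that some small connected pattern is bad. Indeed, take the pattern from Proposition~\ref{localization} and the columns indexed by $S(T,\alpha)\setminus V$. They satisfy \eqref{negative form} by the first paragraph of this step, and (a) holds on $\EE$. By Lemma~\ref{exceptional}, the integral in (b) is at most $6e^{-7\sqrt L}\le e^{-\sqrt D}$.

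{\bf Step 2: Approximation and concentration.}
Fix a small pattern and condition on $(u_j)_{j\in T}$. Let $\mathcal N_k$ be the set of points of $(k^{-1/2}\mathbb Z)^k$ with length at most $2$. Bounding their $\ell_1$ norms gives $|\mathcal N_k|\le2^k\binom{3k}k\le e^{3k}$.

Round the coordinates of a unit vector $x$ to neighboring multiples of $k^{-1/2}$, independently and without bias. The result lies in $\mathcal N_k$. The mean of the form in \eqref{negative form} is unchanged, because it has no diagonal terms. So every tuple in $\mathcal A_k$ satisfies \eqref{negative form} for some $x\in\mathcal N_k$.

For fixed $x\in\mathcal N_k$, the tuples in $\mathcal A_k$ that satisfy \eqref{negative form} have $\nu^k$-measure less than $e^{-D}$. Otherwise Proposition~\ref{lower tail}, applied to $x/2$, would give $t/16\le52(36L)^{1/4}$, which is false. Hence $\nu^k(\mathcal A_k)\le e^{3k-36L}\le n^{-9}$ for $k\le9L$.

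{\bf Step 3: Union bound.}
By independence, the expected number of ordered tuples of distinct indices outside $T$ whose columns lie in $\mathcal A_k$ is at most $\Lambda^k(\mathcal A_k)=(3L)^k\nu^k(\mathcal A_k)$. So the conditional probability that the pattern is bad is at most
$$
\sum_{k\le9L}\frac{(3L)^k}{k!}\,n^{-9}\le n^{-6}.
$$
There are at most $n^2$ small connected patterns on average. One of them is therefore bad with probability at most $n^{-4}$. This proves \eqref{main probability}.

{\bf Step 4: Summing over the scales.}
Now let $r$ range over the numbers $2^jr_0$, $j\ge1$. Let $\mathcal D_r$ be the event that $r$ is the least of them with $r\ge\max(r_1,r_2)$. By Lemma~\ref{scales}, $\P(\mathcal D_r)\le44r_0^2/r^2$. Let $\mathcal B_r=\mathcal D_r\cap\{\Delta\ge(t+1)r\}$. This event is empty for $r>1$. For $r\le1$ it is contained in the event in \eqref{main probability}, and $\Delta\le r\|B\|$. H\"older's inequality and \eqref{a priori} give
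$$
\E\,\Delta\one_{\mathcal B_r}\le Cr\sqrt L\;\P(\mathcal B_r)^{3/4}
\le Cr\sqrt L\,(r_0/r)^{5/4}e^{-\sqrt L/8}.
$$
Summing two geometric series, we conclude that
$$
\E\Delta\le\sum_r\Big[(t+1)r\,\P(\mathcal D_r)+\E\,\Delta\one_{\mathcal B_r}\Big]\le Cr_0L^{1/4}.
$$
This holds for all $n$ above an absolute constant. For the remaining $n\ge2$ it follows from $\Delta\le\sqrt n\,r_1$, after increasing $C$. Since $r_0=\sqrt{m/N}$, inequality \eqref{Delta} completes the proof.
\end{proof}

\section{Notes}\label{s: notes}

\paragraph{For Section~\ref{s: preliminaries}}
Lemma~\ref{two-sided} is a variant of \eqref{old bound}. Its proof combines the decoupling argument of \cite{V} with the method of Ahlswede and Winter \cite{AW}. Lemma~\ref{sampling} and its proof by short connecting paths are due to Censor-Hillel, Ghaffari and Kuhn \cite{CGK}.

\paragraph{For Section~\ref{s: example}}
The use of many blocks of size $\sqrt{\log n}$, one of which has unusually biased signs, comes from Seginer's example \cite{Seginer}. In our setting the signs must arise as inner products of independent vectors. Polynomial phases are a classical source of incoherent frames, and they keep collisions rare enough not to affect $m$.

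\paragraph{For Section~\ref{s: tails}}
Step 1 in the proof of Proposition~\ref{lower tail} is a version of the pinning lemma of Montanari \cite{Montanari} and of Raghavendra and Tan \cite{RT}. The splitting into small and large entries in Step 4 parallels the derivation of Seginer's bound by Bandeira and van Handel \cite{BvH}.

\paragraph{For Section~\ref{s: localization}}
Moving barriers were introduced by Batson, Spielman and Srivastava \cite{BSS} and applied to random matrices in \cite{SV}. The trace of the exponential of a resolvent was used as a potential by Lee and Sun \cite{LS}. Sampling the coordinates of a vector is Maurey's empirical method. A sparsification of this kind was applied to Gram matrices by Tikhomirov \cite{Tikhomirov}.

\paragraph{For Section~\ref{s: proof}}
The first passage argument in Lemma~\ref{exceptional} is adapted from the proof of the Hoffmann-J\o rgensen inequality, see \cite[Chapter 6]{LT}.

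\begin{thebibliography}{99}

\bibitem{AW} Ahlswede, R. and Winter, A. (2002).
Strong converse for identification via quantum channels,
{\em IEEE Trans. Inform. Theory}, {\bf 48}, 569--579.

\bibitem{BvH} Bandeira, A. and van Handel, R. (2016).
Sharp nonasymptotic bounds on the norm of random matrices with independent entries,
{\em Ann. Probab.}, {\bf 44}, 2479--2506.

\bibitem{BS} Barzilai, D. and Shamir, O. (2024).
Simple relative deviation bounds for covariance and Gram matrices,
arXiv:2410.05754.

\bibitem{BSS} Batson, J., Spielman, D. and Srivastava, N. (2012).
Twice-Ramanujan sparsifiers,
{\em SIAM J. Comput.}, {\bf 41}, 1704--1721.

\bibitem{CGK} Censor-Hillel, K., Ghaffari, M. and Kuhn, F. (2014).
A new perspective on vertex connectivity,
in {\em Proceedings of SODA 2014}; arXiv:1304.4553.

\bibitem{GLPT} Gu\'edon, O., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2017).
On the interval of fluctuation of the singular values of random matrices,
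{\em J. Eur. Math. Soc.}, {\bf 19}, 1469--1505.

\bibitem{KRM} Kaushik, C., Romberg, J. and Muthukumar, V. (2025).
A general technique for approximating high-dimensional empirical kernel matrices,
arXiv:2511.03892.

\bibitem{KM} Koltchinskii, V. and Mendelson, S. (2015).
Bounding the smallest singular value of a random matrix without concentration,
{\em Int. Math. Res. Not.}, 12991--13008.

\bibitem{LT} Ledoux, M. and Talagrand, M. (1991).
{\em Probability in Banach spaces.} Berlin: Springer-Verlag.

\bibitem{LS} Lee, Y. T. and Sun, H. (2017).
An SDP-based algorithm for linear-sized spectral sparsification,
in {\em Proceedings of STOC 2017}.

\bibitem{Montanari} Montanari, A. (2008).
Estimating random variables from random sparse observations,
{\em European Trans. Telecommunications}, {\bf 19}, 385--403.

\bibitem{PV} Plan, Y. and Vershynin, R. (2025).
Random matrices acting on sets: independent columns,
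arXiv:2502.16827.

\bibitem{RT} Raghavendra, P. and Tan, N. (2012).
Approximating CSPs with global cardinality constraints using SDP hierarchies,
in {\em Proceedings of SODA 2012}.

\bibitem{Seginer} Seginer, Y. (2000).
The expected norm of random matrices,
{\em Combin. Probab. Comput.}, {\bf 9}, 149--166.

\bibitem{SV} Srivastava, N. and Vershynin, R. (2013).
Covariance estimation for distributions with $2+\varepsilon$ moments,
{\em Ann. Probab.}, {\bf 41}, 3081--3111.

\bibitem{Tikhomirov} Tikhomirov, K. (2018).
Sample covariance matrices of heavy-tailed distributions,
{\em Int. Math. Res. Not.}, 6254--6289.

\bibitem{Tropp} Tropp, J. (2008).
On the conditioning of random subdictionaries,
{\em Appl. Comput. Harmon. Anal.}, {\bf 25}, 1--24.

\bibitem{V} Vershynin, R. (2012).
Introduction to the non-asymptotic analysis of random matrices,
in {\em Compressed Sensing, Theory and Applications}, edited by Eldar, Y. and Kutyniok, G.,
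Cambridge University Press, pp.~210--268; arXiv:1011.3027.

\bibitem{Weil} Weil, A. (1948).
On some exponential sums,
{\em Proc. Nat. Acad. Sci. USA}, {\bf 34}, 204--207.

\end{thebibliography}

\end{document}
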